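# A Short Proof of the Approximate Equilibrium Theorem for Uniformly Convex Linear-Quadratic Mixed Stackelberg-Nash Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the approximate Stackelberg-Nash-Cournot (SNC) equilibrium theorem of Si, Huang and Wu for a game with a major leader, $N_l$ minor leaders and $N_f$ followers. As in their argument, we assume that the consistency system is solvable, the followers' response is unique, and the costs are uniformly convex. Mean fields are conditioned on the major leader's information, and the followers respond when that leader deviates. One Gronwall estimate and one quadratic interpolation treat all three types of agent together. With $N=\min\{N_l,N_f\}$, the error improves from $O(N^{-1/2})$ to $O(N^{-1})$ for centralized deviations and $O(N^{-2})$ for decentralized ones. Both rates are sharp. Under convexity alone, the original rate holds for bounded deviations, and the conclusion can fail for unrestricted ones.

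**Key words:** Stackelberg-Nash-Cournot equilibrium, mean-field game, major-minor agents, open-loop strategy, uniform convexity.

## 1 Introduction

Fix a horizon $T>0$. The game of Si, Huang and Wu [1] has a major leader, labelled $0$, together with $N_l$ minor leaders, labelled $i$, and $N_f$ followers, labelled $j$. The letters $a,b$ stand for agents of any type, and every $a\neq0$ is called *minor*. Agent $a$ has a scalar Brownian motion $W_a$, a control $u_a$, and an $\mathbb R^n$-valued state
$$
dX_a=(A_aX_a+B_au_a+G_am)\,dt+(C_aX_a+D_au_a+\Gamma_am)\,dW_a,\qquad X_a(0)=\xi_a. \tag{1.1}
$$
Its tracking error is $e_a=X_a-\theta_aX_0-\Lambda_am$, and its cost is
$$
\frac12\,\mathbb E\Big[\int_0^T\big(e_a^\top Q_ae_a+u_a^\top R_au_a\big)\,dt+X_a(T)^\top H_aX_a(T)\Big]. \tag{1.2}
$$
In the finite game, the $\mathbb R^{2n}$-valued input $m$ is the pair of state averages
$$
m=X^{(N)}:=\Big(\frac1{N_l}\sum_iX_i,\ \frac1{N_f}\sum_jX_j\Big). \tag{1.3}
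$$
The coefficients depend only on the agent's type. As in [1], we write $A_0,A,\tilde A$ for the three values of $A_a$, and likewise for $B,C,D,Q,R,H$. The coupling coefficients are:

| agent | $G_a$ | $\Gamma_a$ | $\theta_a$ | $\Lambda_a$ |
|---|---|---|---|---|
| major leader | $(E_0^1,F_0^1)$ | $(E_0^2,F_0^2)$ | $0$ | $(\lambda_0I,(1-\lambda_0)I)$ |
| minor leader | $(E_1,0)$ | $(E_2,0)$ | $1-\lambda$ | $(\lambda I,0)$ |
| follower | $(0,F_1)$ | $(0,F_2)$ | $\tilde\lambda_1$ | $(\tilde\lambda_2I,\tilde\lambda_3I)$ |

The main result of [1], Theorem 5.1 there, says that the controls obtained from a limiting consistency system form an $\varepsilon$-SNC equilibrium. Its proof gives $\varepsilon=O(N^{-1/2})$, where $N=\min\{N_l,N_f\}$. The printed statement needs three corrections, each indicated elsewhere in [1].

1. *Mean fields are conditional.* They are defined as expectations given the major leader's information in [1, Section 2.1], but later displayed as ordinary expectations. We keep the conditioning, because the minor agents track the random process $X_0$.
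2. *Followers respond to the major leader.* This is so in [1, Definition 2.1 and Theorem 3.2], and in the goal stated in [1, Section 5.1]. Definition 5.1 there, and the estimates that follow it, suppress the response. With the followers frozen, the assertion is false (Example 6.2).
3. *Convexity is uniform.* The statement lists only convexity. The proof adds uniform convexity after [1, Proposition 5.1] and invokes the same argument for the minor agents. Convexity and solvability of the consistency system do not suffice (Example 6.1).

We prove the theorem in this form, and also prove what remains true under convexity alone. The following comments place the argument among earlier ones.

(*Leader-follower and major-minor games*) Treating the follower's optimality system as part of the leader's state is the method of Yong [2]. Major-minor mean-field games were introduced by Huang [3]. For mean-field Stackelberg games, see Moon and Başar [4] and Wang, Zhang and Zhang [5]. The latter paper uses the same conditional mean fields and information sets as we do. The strategies verified here, and the duality computation in Lemma 4.1, come from [1].

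(*Comparison with the limiting game*) The usual verification goes back to Huang, Malhamé and Caines [6] and rests on the coupling described by Sznitman [7], which we also use. It bounds the coupled states uniformly in $N$, bounds the profitable deviations, and compares costs both at the candidate and at a deviation. Versions appear in [8, 9, 10]. In [1] this takes eight lemmas, a proposition and three concluding arguments.

(*Quadratic expansion*) Viewing the cost as a quadratic functional on a Hilbert space is standard; see Sun, Li and Yong [11]. The closest argument to ours is that of Cong and Shi [12]. For one population with uncoupled dynamics, they expand the finite-game cost and compute its linear term through Riccati equations.

(*Sharper errors*) Huang and Yang [13] obtain $O(1/N)$-Nash equilibria in feedback form by analysing large Riccati systems. Conditioning the state average on one agent's information is used in [14, 15] to build exact decentralized equilibria whose strategies depend on $N$.

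Our proof has three steps.

**Step 1.** Itô's formula shows that the limiting cost has no linear term at the candidate.

**Step 2.** One Gronwall estimate compares the finite and limiting costs for deviations in the unit ball.

**Step 3.** On each line through the candidate, the difference of these costs is a quadratic polynomial. Its values at $-1,0,1$ control it on the whole line.

This arrangement has two benefits.

- It needs no preliminary moment bounds for the coupled system, no bound on profitable deviations, and no maximal inequalities or Riccati equations. Steps 2 and 3 are the same for every agent.
- Under uniform convexity, the gain from deviating is of the order of the *square* of the error in Step 2. This gives the improved rates.

Section 2 fixes notation. Sections 3 and 4 describe the strategies and carry out Step 1. Section 5 contains the theorem and Steps 2 and 3. Section 6 gives three examples, which the proof does not use.

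## 2 Preliminary and formulation

Take infinite sequences of minor leaders and followers on a complete probability space. The finite game uses the first $N_l\ge1$ and $N_f\ge1$ of them.

**(H1)** The coefficients are constant matrices. The weights $Q_a,R_a,H_a$ are symmetric, possibly indefinite, and $R_a$ is invertible.

**(H2)** All the $\xi_a$ and $W_a$ are mutually independent, and $\sup_a\mathbb E|\xi_a|^2<\infty$.

We write $\langle f,g\rangle=\mathbb E\int_0^Tf^\top g\,dt$ for processes and $\langle f,g\rangle=\mathbb E[f^\top g]$ for random vectors. Both norms are denoted by $\|\cdot\|$. All processes are square integrable. The letter $M$ denotes constants independent of $N_l$, $N_f$, the agent and the deviation.

For a set $S$ of agents, let $\mathcal F^S$ be the augmented filtration generated by $(\xi_a,W_a)_{a\in S}$, and put
$$
\mathbb E^Sf(t)=\mathbb E[f(t)\mid\mathcal F^S_t],\qquad \mathbb E^0=\mathbb E^{\{0\}}.
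$$
These operators are orthogonal projections. A control of agent $a$ is *decentralized* if it is $\mathcal F^{\{0,a\}}$-progressive. It is *centralized* if it is progressive for the filtration of all agents in the game. Every control admitted in [1] is centralized in this sense.

We use two standard facts about the single equation
$$
dX=(A_aX+f)\,dt+(C_aX+g)\,dW_a,\qquad X(0)=0, \tag{2.1}
$$
with centralized inputs $f,g$.

First, $\mathbb E^SX$ solves (2.1) with inputs $\mathbb E^Sf,\mathbb E^Sg$, and with the stochastic integral omitted if $a\notin S$. Indeed, $\mathbb E^S$ commutes with time integrals, and $\mathbb E^S\int\varphi\,dW_a=\mathbf 1_{\{a\in S\}}\int\mathbb E^S\varphi\,dW_a$. Both identities follow from independence for step processes and extend by density. The usual estimate for a linear equation therefore gives
$$
\|\mathbb E^SX(t)\|^2\le M\int_0^t\big(\|\mathbb E^Sf(s)\|^2+\|\mathbb E^Sg(s)\|^2\big)\,ds. \tag{2.2}
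$$

Second, write $(Y,Z)=\mathrm{Ad}_a(h,\gamma)$ for the solution, in the filtration $\mathcal F^{\{0,a\}}$, of the linear backward equation
$$
dY=-(A_a^\top Y+C_a^\top Z+h)\,dt+Z\,dW_a+Z^0\,dW_0,\qquad Y(T)=\gamma,
$$
where the last term is absent if $a=0$. Itô's formula for $Y^\top X$ gives
$$
\langle\gamma,X(T)\rangle+\langle h,X\rangle=\langle Y,f\rangle+\langle Z,g\rangle. \tag{2.3}
$$

## 3 Open-loop strategies

Suppose that agent $a$ adds a centralized process $w$, called a *deviation*, to its control. We specify the resulting increments $u'=(u'_b)$ of the controls and $m'$ of the limiting mean field.

Let $X'_b$ solve (1.1) with inputs $(u'_b,m')$ and zero initial state, and let $e'_b$ be the corresponding tracking error. Let $J_a^\circ(w)$ be the cost (1.2) evaluated at $(X',u',m')$. The convexity conditions of [1, Theorems 3.1–3.3] read $J^\circ_a\ge0$.

### 3.1 Deviation of a minor agent

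Set $u'_a=w$, $u'_b=0$ for $b\ne a$, and $m'=0$. Then $X'_b=0$ for $b\neq a$, and $e'_a=X'_a$.

### 3.2 Deviation of the major leader

Set $u'_0=w$, $u'_i=0$ and $m'=(0,\mu)$. Then $X'_i=0$ and $e'_0=X'_0-(1-\lambda_0)\mu$. The followers respond through their homogeneous optimality system
$$
\left\{\begin{aligned}
&u'_j=-\tilde R^{-1}(\tilde B^\top Y'_j+\tilde D^\top Z'_j),\qquad \mu=\mathbb E^0X'_j,\\
&(Y'_j,Z'_j)=\mathrm{Ad}_j\big(\tilde Q(X'_j-\tilde\lambda_1\mathbb E^0X'_0-\tilde\lambda_3\mu),\ \tilde HX'_j(T)\big).
\end{aligned}\right. \tag{3.1}
$$
For decentralized $w$ we have $\mathbb E^0X'_0=X'_0$, and this is the conditional form of the system in [1, Theorem 3.2(ii)]. That theorem presupposes that the response is well defined:

**(H3)** For the first follower $j$ and every decentralized $w$, system (3.1) has exactly one solution $(u'_j,\mu)$.

System (3.1) depends on $w$ only through $\mathbb E^0w$, so it also defines the response to a centralized deviation.

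Conditioning a solution on $(\xi_0,W_0,W_j)$ gives another solution. By uniqueness, the solution does not involve $\xi_j$. Substituting the other followers' Brownian motions for $W_j$ gives their responses, with the same $\mu$ and the same norm. Since (3.1) is a bounded linear relation among $w,u'_j,\mu$, the closed graph theorem yields
$$
\|u'_j\|+\|\mu\|\le M\|w\|. \tag{3.2}
$$

## 4 The Consistency Condition System

The unknowns are decentralized controls $\bar u_a$ and an $\mathcal F^{\{0\}}$-progressive process $\bar m$. Let $\bar X_a$ solve (1.1) with inputs $(\bar u_a,\bar m)$, and let $\bar e_a$ be its tracking error. For all $a,i,j$ we require
$$
\left\{\begin{aligned}
&\bar u_a=-R_a^{-1}(B_a^\top Y_a+D_a^\top Z_a),\qquad \bar m=(\mathbb E^0\bar X_i,\ \mathbb E^0\bar X_j),\\
&(Y_a,Z_a)=\mathrm{Ad}_a\big(Q_a\bar e_a+\mathbf 1_{\{a=0\}}\tilde\lambda_1\tilde Q\,\mathbb E^0K,\ H_a\bar X_a(T)\big).
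\end{aligned}\right. \tag{4.1}
$$
The multiplier $K$ accounts for the followers' response. With $j$ the first follower, it satisfies
$$
\left\{\begin{aligned}
&dK=(\tilde AK+\tilde Bk)\,dt+(\tilde CK+\tilde Dk)\,dW_j,\qquad K(0)=0,\\
&k=\tilde R^{-1}(\tilde B^\top p+\tilde D^\top q),\qquad (p,q)=\mathrm{Ad}_j\big(h-\tilde QK,\ -\tilde HK(T)\big),\\
&h=(F_0^1)^\top Y_0+(F_0^2)^\top Z_0+\mathbb E^0\big(F_1^\top p+F_2^\top q+\tilde\lambda_3\tilde QK\big)-(1-\lambda_0)Q_0\bar e_0 .
\end{aligned}\right. \tag{4.2}
$$

**(H4)** System (4.1)–(4.2) has a solution with $\sup_a\|\bar u_a\|<\infty$. We fix one such solution.

**Remark 4.1.** This is the consistency system of [1], with $\mathbb E^0$ in place of $\mathbb E$ and with the corresponding $dW_0$ terms in the backward equations. In [1], Riccati equations are assumed solvable in order to produce a solution for one representative of each population. We use only the existence of a solution. If the initial states in each population have a common law, copying the representatives' solutions gives (H4).

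Representatives also suffice for centered initial states with different laws, provided the minor agents' forms $J_a^\circ$ are uniformly positive. With $(\bar m,\bar X_0)$ frozen, the optimal control for a deterministic initial state $x$ then exists and is unique. This control, its state and its adjoint pair are affine in $x$. Substituting $x=\xi_a$ gives uniformly bounded controls and a conditional mean that does not depend on the law of $\xi_a$.

For a deviation $w$ of agent $a$, put
$$
\hat X_b=\bar X_b+X'_b,\qquad \hat m=\bar m+m',\qquad \hat e_b=\bar e_b+e'_b .
$$
Thus $\hat X_b$ solves (1.1) with inputs $(\bar u_b+u'_b,\hat m)$. The *limiting cost* $J_a(w)$ is (1.2) evaluated at $(\hat X,\bar u+u',\hat m)$.

**Lemma 4.1.** *Under (H1)–(H4), $J_a(w)=J_a(0)+J_a^\circ(w)$ for every agent $a$ and every centralized $w$.*

*Proof.* We must show that the cross term
$$
\ell=\langle H_a\bar X_a(T),X'_a(T)\rangle+\langle Q_a\bar e_a,e'_a\rangle+\langle R_a\bar u_a,w\rangle
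$$
vanishes. For a minor agent, (2.3) and (4.1) give $\ell=\langle B_a^\top Y_a+D_a^\top Z_a+R_a\bar u_a,w\rangle=0$.

For $a=0$, apply (2.3) to the pairs $(Y_0,X'_0)$, $(p,X'_j)$ and $(Y'_j,K)$:
$$
\begin{aligned}
\langle H_0\bar X_0(T),X'_0(T)\rangle+\langle Q_0\bar e_0+\tilde\lambda_1\tilde Q\mathbb E^0K,X'_0\rangle
&=-\langle R_0\bar u_0,w\rangle+\langle (F_0^1)^\top Y_0+(F_0^2)^\top Z_0,\mu\rangle,\\
-\langle\tilde HK(T),X'_j(T)\rangle+\langle h-\tilde QK,X'_j\rangle
&=\langle\tilde Rk,u'_j\rangle+\langle F_1^\top p+F_2^\top q,\mu\rangle,\\
\langle\tilde HX'_j(T),K(T)\rangle+\langle\tilde Q(X'_j-\tilde\lambda_1\mathbb E^0X'_0-\tilde\lambda_3\mu),K\rangle
&=-\langle\tilde Ru'_j,k\rangle .
\end{aligned}
$$
Add these identities. Since $\mathbb E^0$ is an orthogonal projection, the $\tilde\lambda_1$ terms cancel and $\langle h,X'_j\rangle=\langle h,\mu\rangle$. Inserting the definition of $h$ leaves
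$$
\langle H_0\bar X_0(T),X'_0(T)\rangle+\langle Q_0\bar e_0,X'_0-(1-\lambda_0)\mu\rangle+\langle R_0\bar u_0,w\rangle=0,
$$
which is $\ell=0$. ∎

## 5 $\varepsilon$-Nash Equilibrium Analysis

Let $\mathcal J_a(w)$ be the cost of agent $a$ in the finite game (1.1)–(1.3) under the controls $\bar u+u'$. The states are affine in $w$, so $\mathcal J_a$ is a polynomial of degree at most two. Denote its homogeneous quadratic part by $\mathcal J_a^\circ$.

**Definition 5.1.** The profile $\bar u$ is an *$\varepsilon$-SNC equilibrium* against a class of deviations if $\mathcal J_a(0)\le\mathcal J_a(w)+\varepsilon$ for every agent $a$ and every deviation $w$ of $a$ in that class.

**Theorem 5.1.** *Assume (H1)–(H4). There is a constant $M$ with the following property. Choose the centralized or the decentralized class of deviations, and put*
$$
\rho=\frac M{\sqrt N}\quad\text{(centralized)},\qquad \rho=\frac MN\quad\text{(decentralized)}. \tag{5.1}
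$$
*Let $\delta>0$. Each hypothesis below is imposed on all agents and all deviations in the chosen class.*

*(i) If $\mathcal J_a^\circ(w)\ge\delta\|w\|^2$, then $\bar u$ is an $\varepsilon$-SNC equilibrium against the whole class, with $\varepsilon=\rho^2/(4\delta)$.*

*(ii) If $J_a^\circ(w)\ge\delta\|w\|^2$, the same holds with $\varepsilon=\rho^2/(2\delta)$, once $N$ is large enough that $4\rho\le\delta$.*

*(iii) If only $J_a^\circ(w)\ge0$, then for every $L>0$ the profile is an $\varepsilon$-SNC equilibrium against the deviations in the class with $\|w\|\le L$, with $\varepsilon=\rho(L+2L^2)$.*

Part (i) for the centralized class, with $\delta$ independent of $N_l,N_f$, is the setting of the proof in [1]. It gives $\varepsilon=O(N^{-1})$, and in particular the bound claimed there. Part (ii) places the assumption on the limiting problems instead. The proof needs one estimate.

**Lemma 5.1.** *Under (H1)–(H4), the constant in (5.1) can be chosen so that $|\mathcal J_a(w)-J_a(w)|\le\rho$ for every agent $a$ and every $w$ in the chosen class with $\|w\|\le1$.*

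*Proof.* Each $\hat X_b$ solves a single linear equation whose data are bounded by (H2), (H4) and (3.2). Hence $\|\hat X_b\|$, $\|\hat X_b(T)\|$, $\|\hat m\|$ and $\|\hat e_b\|$ are at most $M$.

*The sampling error.* Put $\eta=\hat X^{(N)}-\hat m$. Each of its two components is an average of terms of norm at most $M$. The term of a minor agent $b\ne a$ equals $\hat X_b-\mathbb E^0\hat X_b$, by (3.1) and (4.1), and is $\mathcal F^{\{0,b\}}$-adapted. By conditional independence given $\mathcal F_t^{\{0\}}$, these terms are pairwise orthogonal and are annihilated by $\mathbb E^{\{0,a\}}$. The term $b=a$, if present, contributes at most $M/N$. Therefore
$$
\|\eta\|\le \frac M{\sqrt N},\qquad \|\mathbb E^{\{0,a\}}\eta\|\le\frac MN. \tag{5.2}
$$

*The states.* Let $X_b$ be the states of the finite game under $\bar u+u'$, and put
$$
\Delta_b=X_b-\hat X_b,\qquad r=X^{(N)}-\hat m=\Delta^{(N)}+\eta .
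$$
The controls and initial states cancel in the difference, so $\Delta_b$ solves (2.1) for agent $b$ with $f=G_br$ and $g=\Gamma_br$. For a set $S$ of agents, let $\phi(t)=\max_b\|\mathbb E^S\Delta_b(t)\|^2$, the maximum being over all agents in the game. By averaging and (2.2),
$$
\|\mathbb E^Sr(t)\|^2\le4\phi(t)+2\|\mathbb E^S\eta(t)\|^2,\qquad 
\phi(t)\le M\int_0^t\|\mathbb E^Sr(s)\|^2ds .
$$
Gronwall's inequality gives $\sup_t\phi(t)+\|\mathbb E^Sr\|^2\le M\|\mathbb E^S\eta\|^2$. Thus $d:=e_a-\hat e_a=\Delta_a-\theta_a\Delta_0-\Lambda_ar$ satisfies
$$
\|\mathbb E^Sd\|+\|\mathbb E^S\Delta_a(T)\|\le M\|\mathbb E^S\eta\|. \tag{5.3}
$$

*The costs.* The control costs coincide, so
$$
\mathcal J_a(w)-J_a(w)=\Big[\langle Q_a\hat e_a,d\rangle+\langle H_a\hat X_a(T),\Delta_a(T)\rangle\Big]+\frac12\Big[\langle Q_ad,d\rangle+\langle H_a\Delta_a(T),\Delta_a(T)\rangle\Big].
$$
Take $S$ to be all agents in the game, so that $\mathbb E^S$ is the identity. By (5.2) and (5.3), the two brackets are at most $M/\sqrt N$ and $M/N$ in absolute value.

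If $w$ is decentralized, then $\hat e_a$ and $\hat X_a$ are $\mathcal F^{\{0,a\}}$-adapted. In the first bracket we may then replace $d$ and $\Delta_a(T)$ by their projections with $S=\{0,a\}$. By (5.2) and (5.3), that bracket is also at most $M/N$ in absolute value. ∎

**Proof of Theorem 5.1.** Fix an agent $a$ and a deviation $v$ in the class with $\|v\|=1$. The function $\psi(s)=\mathcal J_a(sv)-J_a(sv)$ has the form $\psi(0)+\alpha s+\beta s^2$, where
$$
\alpha=\frac{\psi(1)-\psi(-1)}2,\qquad \beta=\frac{\psi(1)+\psi(-1)}2-\psi(0).
$$
Lemma 5.1 gives $|\alpha|\le\rho$ and $|\beta|\le2\rho$. By Lemma 4.1,
$$
\mathcal J_a(sv)-\mathcal J_a(0)=\alpha s+\big(J_a^\circ(v)+\beta\big)s^2\qquad(s\in\mathbb R). \tag{5.4}
$$
The coefficient of $s^2$ is $\mathcal J_a^\circ(v)$. In case (i), the right side of (5.4) is at least $\delta s^2-\rho|s|\ge-\rho^2/(4\delta)$. In case (ii), the coefficient is at least $\delta-2\rho\ge\delta/2$, so (i) applies with $\delta/2$. In case (iii), the right side is at least $-\rho|s|-2\rho s^2$, and $|s|\le L$. ∎

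**Remark 5.1.** The convexity hypotheses of (i) and (ii) hold if $Q_a,H_a\ge0$ and $R_a>0$.

With indefinite weights, $J_a^\circ\ge0$ already implies uniform positivity if the agent's limiting problem remains solvable after an arbitrary term $\langle g,w\rangle$ is added to its cost. The nonnegative self-adjoint operator representing $J_a^\circ$ is then onto, and hence boundedly invertible.

For a minor agent, the hypothesis of (ii) or (iii) need only be checked for $W_a$-adapted deviations. To extend it to a centralized $w$, condition on all initial states and all other Brownian motions, apply the inequality, and take expectations.

## 6 Special Cases

Throughout this section, states and controls are scalar, $R_0=R=\tilde R=1$, $\lambda_0=0$, and $(\tilde\lambda_1,\tilde\lambda_2,\tilde\lambda_3)=(1,0,0)$. All other parameters and initial states are zero unless specified.

*Example 6.1 (convexity alone does not control all deviations).* Let $T=\pi/2$, $B=E_1=1$, $Q=-1$ and $\lambda=0$. The followers' response is zero and the zero profile solves (4.1)–(4.2), so (H1)–(H4) hold. The major leader and the followers have uniformly convex costs. For a minor leader, Wirtinger's inequality gives
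$$
2J_i^\circ(w)=\|w\|^2-\Big\|\int_0^\cdot w\,dt\Big\|^2\ge0 .
$$
Let this agent play $w(t)=\cos t$ in the finite game. The minor leaders' average $y$ solves $\dot y=y+N_l^{-1}\cos t$ with $y(0)=0$, so $y>0$ on $(0,T]$. Hence $X_i(t)=\sin t+\int_0^ty\,ds>\sin t$ there, and $\mathcal J_i(w)<0$. Therefore $\mathcal J_i(sw)=s^2\mathcal J_i(w)\to-\infty$ as $s\to\infty$. For every population size, no finite $\varepsilon$ works, even against deterministic deviations.

*Example 6.2 (the followers must respond).* Let $B_0=\tilde B=Q_0=\tilde Q=1$ and $\xi_0=1$. All costs are uniformly convex. Hypothesis (H3) holds because (3.1) is the optimality system of a tracking problem with positive weights. With $e=\bar X_0-\bar X_j$, a deterministic solution of (4.1)–(4.2) is obtained from
$$
\ddot e=2e+K,\qquad \ddot K=e+K,\qquad e(0)=1,\quad K(0)=\dot e(T)=\dot K(T)=0,
$$
by setting $\bar u_0=-Y_0=p=\dot K$ and $\bar u_j=-Y_j=\dot K-\dot e$. This boundary value problem is solvable because its coefficient matrix is positive definite.

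If the followers are frozen at $\bar u_j$, the major leader's finite-game cost does not depend on $N_l,N_f$. Its gradient at $\bar u_0$ is
$$
\bar u_0(t)+\int_t^Te\,ds=-\int_t^TK\,ds .
$$
This is not identically zero, since $K\equiv0$ would force $e\equiv0$. The major leader therefore gains a fixed positive amount, however large the populations are.

*Example 6.3 (both rates are sharp).* Let $T=B=Q=\lambda=1$ and $N_l=N_f=N$. Let the minor leaders' initial states $\xi_i$ be independent standard normal variables with average $\xi^{(N)}$. Then $\bar m=0$ and $\bar X_i(t)=c(t)\xi_i$, where $c(t)=\cosh(1-t)/\cosh1$. Put
$$
\kappa=\int_0^1t\,c(t)\,dt=-\int_0^1\dot c(t)\,dt>0 .
$$
Consider $w(t)\equiv s\vartheta$, where $\vartheta$ is a function of the initial states with $\mathbb E\vartheta^2=1$. The tracking error is $c(t)(\xi_i-\xi^{(N)})+(1-1/N)st\vartheta$. Expanding the cost gives
$$
\mathcal J_i(w)-\mathcal J_i(0)\le-\kappa\gamma s+s^2,\qquad 
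\gamma=\mathbb E\Big[\vartheta\Big(\frac{\xi_i}N+\Big(1-\frac1N\Big)\xi^{(N)}\Big)\Big].
$$
The agent can thus gain at least $\kappa^2\gamma^2/4$. The decentralized choice $\vartheta=\xi_i$ gives $\gamma\ge1/N$. The centralized choice $\vartheta=\sqrt N\,\xi^{(N)}$ gives $\gamma=1/\sqrt N$. Hence the orders $N^{-2}$ and $N^{-1}$ in Theorem 5.1(i)–(ii) cannot be improved in general.
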